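# Distributed convex training needs $d^{1/2-o(1)}$ communication rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel SGD methods try to replace communication by local computation. Interior point methods show that a fixed number of nodes can train a convex model with $d$ parameters in about $\sqrt d$ rounds. We prove that the exponent $1/2$ cannot be improved. Any protocol whose messages have $\mathrm{poly}(d)$ bits needs $d^{1/2-o(1)}$ rounds to train a support vector machine to high accuracy. Local computation is unlimited, the messages are arbitrary, and the examples are partitioned at random. The workloads may be unbalanced, provided that no node holds almost all of the data. For Lipschitz convex objectives on two nodes, the optimal number of rounds for error $\varepsilon\ge 1/\mathrm{poly}(d)$ is $\min\{1/\varepsilon,\sqrt d\}$ up to a factor $d^{o(1)}$. The construction also shows that linear programming with $\mathrm{poly}(d)$ memory needs $d^{1/2-o(1)}$ passes over the constraints, even in random order. The proof encodes $T$ steps of pointer chasing as a well-conditioned system of linear inequalities in $T^{2+o(1)}$ variables.

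## 1. Introduction

Training a regularized linear model on $m$ examples $(x^i,y^i)$ means minimizing

$$
c(w)=\frac{\lambda}{2}\|w\|^2+\frac1m\sum_{i=1}^m L(y^i,\,w\cdot x^i),\qquad w\in\mathbb R^d, \tag{1}
$$

where $L$ is convex in its last argument. The hinge loss $L(y,\hat y)=\max\{0,1-y\hat y\}$ gives the support vector machine (SVM).

In a distributed system the examples are divided among $k$ nodes. SimuParallel SGD [1] divides them at random, runs SGD on each node, and communicates once to average the models. WP-SGD, due to Cheng, Li and Zhang [2], weights this average so that the nodes may have unequal workloads. Many other methods communicate repeatedly and solve harder local problems between messages. Behind all of them lies one question: if local computation is free, how few rounds of communication are enough?

We study this question for every method of the following form.

> **Algorithm 1: a general protocol**
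>
> **Input:** the data of each node, and a shared random string.
>
> 1. For $r=1,\dots,R$, all nodes act in parallel. Each computes an arbitrary $B$-bit function of its data, the random string and the earlier messages, and broadcasts it.
> 2. Return an arbitrary function $w$ of the messages and the random string.

Some limit on $B$ is necessary, since otherwise the nodes could send their data. We allow $B=d^C$ for any constant $C$. A message can then hold polynomially many models, gradients, Hessians, higher derivatives, solutions of local problems and raw examples.

For a fixed number of nodes, interior point methods use $O(\sqrt d\log(d/\varepsilon))$ rounds to reach error $\varepsilon$. To our knowledge, no lower bound that grows polynomially with $d$ was known for Algorithm 1 with messages of this size.

The contributions of this paper are the following.

1. SVM training needs $d^{1/2-o(1)}$ rounds, even under a random partition with unbalanced workloads (Theorem 2). For each fixed $\gamma>0$, polynomially many examples already force $\Omega(d^{1/2-\gamma})$ rounds.
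2. The round complexities $1/\varepsilon$ for Lipschitz objectives and $1/\sqrt\varepsilon$ for smooth objectives are optimal among all protocols until they reach $d^{1/2-o(1)}$ (Theorem 3). For unrelated local functions, this removes the structural assumption from the lower bounds of Arjevani and Shamir [3].
3. Linear programming in a stream needs $d^{1/2-o(1)}$ passes with $\mathrm{poly}(d)$ memory (Corollary 2). The exponent matches that of the known algorithms [4, 5].

Section 2 reviews earlier work. Section 3 gives the construction and the main theorem. Section 4 treats other objectives and streaming. All proofs are in the Appendix.

## 2. Related work

Earlier lower bounds fall into two classes, according to whether they restrict the computation or the messages.

**Restricted computation.** Arjevani and Shamir [3] prove tight round bounds for methods whose iterates obey a span-type condition. For general messages they treat a single round and leave the multi-round case open. Woodworth et al. [6, 7] instead limit the number of oracle calls between messages.

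In Nemirovski's parallel model [8], each round consists of $\mathrm{poly}(d)$ gradient queries. Bubeck et al. [9] prove that $\tilde\Omega(\sqrt d)$ rounds are needed there. Their bound does not apply to Algorithm 1, because their hard function has a polynomial-size description that a node could broadcast at once.

**Restricted messages.** Tsitsiklis and Luo [10], Vempala, Wang and Woodruff [11], and Braverman et al. [12] bound the total number of bits for convex problems. These bounds are polynomial in the dimension and the bit length, so a single message of Algorithm 1 can exceed them.

Assadi, Karpov and Zhang [13] prove trade-offs between rounds and communication for linear programs in two dimensions, in terms of the number of constraints. Assadi, Chen and Khanna [14] prove polynomial pass bounds for graph problems when the memory is subquadratic in the number of vertices.

**Algorithms.** The $\sqrt d$ upper bound comes from the universal barrier of Nesterov and Nemirovskii [15]. For linear programs, Lee and Sidford [4] obtain $\tilde O(\sqrt d)$ iterations with an efficiently computable barrier. Liu et al. [5] obtain $\tilde O(\sqrt d\log(1/\varepsilon))$ passes with $\tilde O(d^2)$ memory.

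**Tools.** Pointer chasing is the standard source of round lower bounds [16]. Chakrabarti, Cormode and McGregor [17] studied it under random partitions. Our proof of the version needed here uses the density-restoring partition of Göös, Pitassi and Watson [18], which Mao, Yang and Zhang [19] applied to pointer chasing. Attaching block codes to nested time intervals is familiar from constructions of tree codes [20]. The new part of this paper is the system of inequalities in Section 3.4 and its analysis.

## 3. Proof and analysis

### 3.1 Notation and definitions

**Definition 1** (protocol). An $(R,B)$-protocol is an instance of Algorithm 1. Private coins are regarded as part of the shared string.

Our proofs use only the sign of one coordinate of the output. If the output is instead computed privately by a node, the lower bounds therefore decrease by at most one round.

**Definition 2** (random partition). Workloads are numbers $p_1,\dots,p_k\ge0$ with sum $1$. Each example goes independently to node $j$ with probability $p_j$. We write $\alpha=1-\max_jp_j$.

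**Definition 3** (admissible parameters). The triple $(d,C,\gamma)$ is admissible if $d$ exceeds a sufficiently large absolute constant and

$$
1\le C\le\ln d,\qquad 10\sqrt{\frac{\ln\ln d}{\ln d}}\le\gamma\le\frac14 .
$$

Norms are Euclidean, and a linear form is identified with its coefficient vector. We write $s_+=\max\{s,0\}$.

| Notation | Meaning |
|---|---|
| $d,\ m,\ k$ | numbers of parameters, examples and nodes |
| $R,\ B$ | number of rounds, and bits per message |
| $T$ | length of the hidden path |
| $q,\ h$ | branching and height of the tree of time intervals |
| $\Sigma,\ N$ | alphabet of the path, and its size |
| $S_t$ | state of the path at time $t$ |
| $\Lambda$ | number of field elements in a state |
| $\pi$ | the table of pointers |

*Table 1: Notation.*

### 3.2 Introduction to the known theory

Theorem 1 is a standard consequence of interior point theory [15, 21]. It is the benchmark for our lower bounds.

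**Theorem 1.** Let node $j$ hold a convex function $f_j$ that is $1$-Lipschitz on the unit ball, and let $0<\varepsilon\le1/2$. A protocol with

$$
R=O\big(\sqrt{kd}\,\log(kd/\varepsilon)\big),\qquad B=O\big(d^2\log(kd/\varepsilon)\big)
$$

minimizes $\frac1k\sum_jf_j$ over the unit ball to error $\varepsilon$.

Let $\Sigma$ have $N$ elements and let $\theta>1$. A set $Y\subseteq\Sigma^J$ is *dense on* $J'\subseteq J$ if a uniform $X\in Y$ satisfies

$$
\Pr[X_H=y]\le(\theta/N)^{|H|}\qquad\text{for all }H\subseteq J',\ y\in\Sigma^H .
$$

The next lemma is from [18].

**Lemma 1.** Every nonempty $Y\subseteq\Sigma^J$ has a partition into sets $Y_i$, with associated sets $H_i\subseteq J$, such that $Y_i$ is constant on $H_i$ and dense on $J\setminus H_i$. If $i$ is the index of the part containing a uniform element of $Y$, then

$$
E\Big[\ln\frac{N^{|J|-|H_i|}}{|Y_i|}+|H_i|\ln\theta\Big]\le\ln\frac{N^{|J|}}{|Y|}+1 .
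$$

### 3.3 Analysis of a hidden path

Fix a power of two $q$ and integers $a\ge1$ and $T\ge3$. Put

$$
h=\lceil\log_qT\rceil,\qquad \Lambda=ha,\qquad \Sigma=\mathbb F_q^{\,a},\qquad N=q^a .
$$

Fix a map $\chi:\Sigma\to\{-1,1\}$ that takes both values equally often.

For a time $t\in\{0,\dots,T-1\}$ and $0\le j\le h$, let $t^{(j)}$ be $t$ rounded down to a multiple of $q^{h-j}$. Thus $t^{(0)}=0$ and $t^{(h)}=t$.

Consider sequences $\sigma_0,\dots,\sigma_{T-1}\in\Sigma$ with $\sigma_0=0$. The *state* of such a sequence at time $t$ is

$$
S_t=(\sigma_{t^{(1)}},\dots,\sigma_{t^{(h)}})\in\mathbb F_q^{\,\Lambda}.
$$

Let $\mathcal S_t$ be the set of possible states at time $t$, so that $\mathcal S_0=\{0\}$. States have two properties.

**(P1)** $S_t$ determines $S_{t^{(j)}}$ for every $j$, because $(t^{(j)})^{(i)}=t^{(\min\{i,j\})}$.

**(P2)** $S_{t+1}=\mathrm{next}_t(S_t,\sigma_{t+1})$ for a fixed map $\mathrm{next}_t$, because $(t+1)^{(j)}$ equals $t^{(j)}$ or $t+1$. The last component of $S_{t+1}$ is $\sigma_{t+1}$.

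An *entry* is a pair $(t,S)$ with $t\le T-2$ and $S\in\mathcal S_t$. A *table* $\pi$ assigns a symbol of $\Sigma$ to every entry. Its *path* is the sequence defined by $\sigma_{t+1}=\pi(t,S_t)$. Its *answer* is $\chi_\pi=\chi(\sigma_{T-1})$.

A node can follow the path through its own entries. Lemma 2 shows that a change of owner essentially costs a round.

**Lemma 2.** Let $\pi$ be uniformly random, and partition its entries at random with workloads $p_1,\dots,p_k$. Suppose that

$$
N\ge1050\,T^3k(B+1),\qquad R\le\frac{\alpha(T-2)}{32}. \tag{2}
$$

Then every $(R,B)$-protocol outputs $\chi_\pi$ with probability less than $0.6$. This holds even if the owner of every entry is public.

### 3.4 Design and analysis of the inequalities

We now write each entry as one linear inequality, so that every approximate solution reveals $\chi_\pi$.

We first describe the idea informally. There are far more states than dimensions, so the vectors representing different states must overlap. If every overlap is about $\eta$, each step of the path can multiply the error by $1+\eta$. A direct encoding therefore takes $\eta\approx1/T$. It uses about $T^2$ dimensions per step and reaches only $T\approx d^{1/3}$.

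We instead give each state one of about $T$ *addresses*, and make states at different addresses orthogonal. The addresses are arranged so that a wrong path shares the address of the true path at very few times. An overlap of $T^{-o(1)}$ within an address is then enough, and each step uses $T^{1+o(1)}$ dimensions.

From now on assume

$$
q\ge5(2\Lambda)^{h+2}, \tag{3}
$$

and put $\eta=2\Lambda/q^2$.

**Polynomials.** Let $P_S$ be the polynomial over $\mathbb F_q$ of degree less than $\Lambda$ whose coefficient vector is $S$. If $S\ne S'$, then $P_S$ and $P_{S'}$ agree at fewer than $\Lambda$ points of the extension field $\mathbb F_{q^2}$.

**Intervals.** An interval of level $j\in\{0,\dots,h\}$ is a set $[s,s+q^{h-j})\cap[0,T)$ whose *start* $s<T$ is a multiple of $q^{h-j}$. Intervals of different levels are regarded as distinct. They form a tree whose root has level $0$ and whose leaves are the times.

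A non-leaf $I$ has at most $q$ children $I_0,I_1,\dots$, listed in time order. We identify their indices with distinct elements of $\mathbb F_q$. There are at most $T/(q-1)+h\le2T$ non-leaves.

**Addresses.** A sequence gives each interval of level $j$ an address in $\mathbb F_q^{\,j}$. The root has the empty address. If $I$ has start $s$ and address $A$, then its child $I_i$ has address

$$
(A,\ P_{S_s}(i)).
$$

By (P1), the address of $I$ is a function $A_I(S_s)$ of the state at its start. It is a prefix of the address $A_s(S_s)$ of the leaf $s$.

**Coordinates.** The vector $w$ consists of the following blocks:

- for each interval $I$ of level $j$, coordinates $w[I,A]$ with $A\in\mathbb F_q^{\,j}$;
- for each time $t$, coordinates $w[t,A,\xi,\zeta]$ with $A\in\mathbb F_q^{\,h}$ and $\xi,\zeta\in\mathbb F_{q^2}$;
- one further coordinate $z$.

The dimension is at most $3Tq^h+Tq^{h+4}+1\le2q^{2h+4}$.

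For $S\in\mathcal S_t$ define the linear form

$$
g(t,S)=\frac1q\sum_{\xi\in\mathbb F_{q^2}}w[t,A_t(S),\xi,P_S(\xi)],
$$

which has norm $1$. Write $g_0=g(0,0)$. For an interval $I$ with start $s$ and for $S\in\mathcal S_s$, define

$$
u(I,S)=w[I,A_I(S)]-g(s,S).
$$

One may think of $g$ as the weight on the state $S$, and of $u$ as the weight on other states at the same address.

**The system.** We require each of the following linear forms to be nonnegative.

**(C1)** For every leaf $t$ and $S\in\mathcal S_t$: the form $u(t,S)$.

**(C2)** The form $-u(\mathrm{root},0)$.

**(C3)** For every non-leaf $I$ with start $s$ and every $S\in\mathcal S_s$:

$$
\frac1{4q\Lambda}\Big(2\Lambda\,u(I,S)-\sum_{i}\big(w[I_i,(A_I(S),P_S(i))]-g(s,S)\big)\Big),
$$

where the sum runs over the children of $I$.

**(C4)** For every entry $(t,S)$:

$$
g\big(t+1,\mathrm{next}_t(S,\pi(t,S))\big)-g(t,S)+\eta\,u(t,S).
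$$

**(C5)** For every $S\in\mathcal S_{T-1}$, with last component $\sigma$:

$$
\chi(\sigma)\,z-3g(T-1,S)+2g_0 .
$$

Only (C4) depends on the table, and each such form depends on a single entry.

The *path forms* are those whose state $S$ is the state of the path of $\pi$ at the relevant time, together with (C2). There are at most $5T$ path forms and at most $5Tq^\Lambda$ forms in all.

The next two lemmas say that the system has a short solution and that approximate solutions reveal the answer.

**Lemma 3.** There is a vector $w^\pi$ with $g_0(w^\pi)=1$ and $\|w^\pi\|^2\le5T$ at which all the forms are nonnegative.

**Lemma 4.** For any $w$, let $V=\sum_\ell(-\ell(w))_+$, where $\ell$ runs over the path forms. Then

$$
\chi_\pi\,z\ \ge\ g_0-10V .
$$

The constant in Lemma 4 does not depend on $T$. Lemma 5 relates $V$ to Euclidean distance.

**Lemma 5.** Every form has norm at most $4$. For every vector $v$, the sum of $|\ell(v)|$ over the path forms is at most $9\sqrt{5T}\,\|v\|$.

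### 3.5 The lower bound for SVM training

**Lemma 6.** Let $(d,C,\gamma)$ be admissible, let $k,B\le d^C$, and let $3\le T\le d^{1/2-\gamma}$. Then $q$ and $a$ can be chosen so that (3) and the first inequality of (2) hold, the dimension is at most $d$, and there are fewer than $d^{43C/\gamma}-1$ forms.

Unused coordinates are padded with zeros. Turning each form into a training example gives the main result.

**Theorem 2.** Let $(d,C,\gamma)$ be admissible, let $k\le d^C$, and let the workloads be arbitrary. Consider any $(R,B)$-protocol with $B\le d^C$ and

$$
R\le\frac{\alpha}{40}\,d^{1/2-\gamma}.
$$

There is a dataset of $m\le d^{43C/\gamma}$ labeled examples in the unit ball of $\mathbb R^d$ with the following properties.

1. Some unit vector $w$ satisfies $y^i\,w\cdot x^i\ge1/d$ for all $i$.
2. With probability greater than $0.4$ over the random partition and the random string, the output $w$ has $y^i\,w\cdot x^i\le0$ for some $i$.
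3. On that event, the objective (1) with the hinge loss and $\lambda=1/(2md^2)$ satisfies $c(w)-\min c>1/(2m)$.

For fixed $C$ and $\gamma$, the number of examples, $1/\lambda$ and the inverse accuracy are all polynomial in $d$. For constant $\alpha$, the smallest admissible $\gamma$ gives a lower bound of

$$
\sqrt d\cdot\exp\big(-O(\sqrt{\ln d\,\ln\ln d})\big)
$$

rounds. After rescaling, Theorem 1 solves the same instances on a fixed number of nodes in $\sqrt d\cdot\mathrm{polylog}(d)$ rounds.

## 4. Other objective functions and streaming

### 4.1 Dependence on the accuracy

**Theorem 3.** Let $(d,C,\gamma)$ be admissible. Two nodes hold convex functions $f_1,f_2$ on $\mathbb R^d$, and $c=(f_1+f_2)/2$ has a minimizer in the unit ball. Fix a row of the table below, with $\varepsilon,\lambda\in(0,1]$. Suppose that an $(R,B)$-protocol with $B\le d^C$ reaches the stated error with probability at least $2/3$ on every pair in that class. Then

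$$
R\ \ge\ 10^{-5}\min\{K,\ d^{1/2-\gamma}\}-1 .
$$

| Class of $f_1,f_2$ | Error | $K$ |
|---|---|---|
| $1$-Lipschitz | $\varepsilon$ | $1/\varepsilon$ |
| $1$-smooth | $\varepsilon$ | $1/\sqrt\varepsilon$ |
| $2$-smooth and $\lambda$-strongly convex | $\lambda/2$ | $1/\sqrt\lambda$ |

Accelerated gradient descent matches the second value of $K$ up to a constant, and the third up to a logarithm [21]. Applied to the Moreau envelopes of the $f_j$, it matches the first up to a constant [3]. Together with Theorem 1, this gives the following.

**Corollary 1.** Let $R^*(d,\varepsilon)$ be the optimal number of rounds for the Lipschitz class with $B=d^3$. For large $d$ and $e^{-\sqrt d}\le\varepsilon\le10^{-6}$,

$$
\Omega\big(\min\{1/\varepsilon,\ d^{1/2-o(1)}\}\big)\ \le\ R^*(d,\varepsilon)\ \le\ O\big(\min\{1/\varepsilon,\ \sqrt d\,\log(d/\varepsilon)\}\big).
$$

### 4.2 Passes over a stream

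Finding a separating vector is a linear feasibility problem. Theorem 2 therefore also limits sequential algorithms with bounded memory.

**Corollary 2.** Let $(d,C+1,\gamma)$ be admissible, with $C\ge1$. A randomized algorithm with $d^C$ bits of memory reads a list of strict homogeneous linear inequalities in $d$ variables. The list is shuffled uniformly once and is then read in that order in every pass.

Suppose that the algorithm finds a solution with probability at least $2/3$ whenever there are at most $d^{43(C+1)/\gamma}$ inequalities, their coefficient vectors lie in the unit ball, and some unit vector satisfies them with margin $1/d$. Then it needs more than $d^{1/2-\gamma}/160$ passes.

## 5. Conclusion

Unlimited local computation and arbitrary polynomial-size messages cannot bring accurate convex training below $d^{1/2-o(1)}$ rounds. For a fixed number of nodes, interior point methods attain the optimal exponent. Random partitioning does not change this exponent. Neither do unequal workloads, as long as a constant fraction of the data lies outside the largest node.

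The bounds are asymptotic and concern the training objective in the worst case. They do not rule out fewer rounds when only statistical accuracy is required. We have not determined whether the factor $d^{o(1)}$ can be made polylogarithmic, or the sharp dependence on $\alpha$ as $\alpha\to0$.

## Appendix

### Proof of Theorem 1

Subtract constants so that $f_j(0)=0$. The convex body

$$
\{(w,s_j):\ \|w\|\le1,\ f_j(w)\le s_j\le3\}
$$

has a self-concordant barrier $\Phi_j$ with parameter $O(d)$ [15], and node $j$ can evaluate it. The sum $\Phi=\sum_j\Phi_j$ is a barrier with parameter $\nu=O(kd)$ for a body $Q\subset\mathbb R^{d+k}$. This body has diameter $O(\sqrt k)$ and contains the ball of radius $1/2$ around $y_0=(0,2,\dots,2)$.

The two-phase short-step method [21, Section 4.2], started at $y_0$, minimizes $\frac1k\sum_js_j$ over $Q$ to error $\varepsilon$ in $O(\sqrt\nu\log(kd/\varepsilon))$ Newton steps. Each step needs the gradients and Hessians of the $\Phi_j$ at one point, so it takes one round.

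It remains to bound the precision. Write $\mathrm{poly}$ for a polynomial in $kd/\varepsilon$. The iterates stay within a small local distance of central points $y$, and these satisfy $\|\nabla\Phi(y)\|\le\mathrm{poly}$. The Dikin ellipsoid at $y$ lies in $Q$, so $\nabla^2\Phi(y)\succeq I/\mathrm{poly}$.

If $\|y'-y_0\|\le1/4$, then $\|\nabla\Phi(y')\|\le4\nu$. By self-concordance, the local distance $r=\|y'-y\|_y$ satisfies

$$
\frac{r^2}{1+r}\le\langle\nabla\Phi(y')-\nabla\Phi(y),\,y'-y\rangle\le\mathrm{poly}.
$$

This holds on a whole ball of points $y'$, so $\nabla^2\Phi(y)\preceq\mathrm{poly}\cdot I$. The same bounds hold at the iterates.

Hence $O(\log(kd/\varepsilon))$ bits per number make each Newton step accurate to $1/\mathrm{poly}$ in the local norm. An exact step takes a Newton decrement of $1/5$ to at most $1/16$, while a decrement of $1/9$ suffices to continue. This slack absorbs the rounding errors. ∎

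### Proof of Lemma 1

Let $Y_i'$ be what remains of $Y$ after the first $i-1$ parts have been removed. Choose a largest set $H_i$ for which some value $y$ is taken by at least a fraction $(\theta/N)^{|H_i|}$ of $Y_i'$. The empty set always qualifies. Let $Y_i$ consist of the elements of $Y_i'$ with this value.

A set violating density on $Y_i$ could be added to $H_i$, contrary to maximality. So $Y_i$ is dense on $J\setminus H_i$. Moreover,

$$
\ln\frac{N^{|J|-|H_i|}}{|Y_i|}+|H_i|\ln\theta\le\ln\frac{N^{|J|}}{|Y|}+\ln\frac{|Y|}{|Y_i'|}.
$$

The expectation of the last term is a lower Riemann sum for $\int_0^1\ln(1/s)\,ds=1$. ∎

### Proof of Lemma 2

Put $\theta=1+1/(20T)$, so that $\theta^T\le1.052$ and $\ln\theta\ge1/(21T)$. In Steps 1–3, fix the owners of the entries and the random string.

**Step 1: cells.** After each round we place $\pi$ in a *cell* $Y_1\times\dots\times Y_k$, where $Y_j$ is a set of possible tables of node $j$. A cell comes with a set $F$ of *fixed* entries. We maintain three properties:

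- The messages so far and the entries in $F$ are constant on the cell.
- Each $Y_j$ is dense on the unfixed entries of node $j$.
- Given the cell, $\pi$ is uniform on it.

Initially the cell contains all tables and $F$ is empty. In each round, split $Y_j$ according to the message of node $j$. Then apply Lemma 1 on its unfixed entries and add the resulting set $H_i$ to $F$. Given the old cell, the new part and the newly fixed entries of node $j$ depend only on that node's table. The three properties are preserved.

If node $j$ has $n_j$ unfixed entries, the quantity $\ln(N^{n_j}/|Y_j|)$ is nonnegative, and it is initially zero. Splitting by a message raises its expectation by at most $B\ln2$. Lemma 1 raises its expectation by at most $1$, minus $\ln\theta$ times the expected number of newly fixed entries. The final fixed set $F^*$ therefore satisfies

$$
E|F^*|\le21\,TRk(B+1).
$$

Since $R+1\le T$, condition (2) gives

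$$
(R+1)\,E|F^*|/N\le0.02. \tag{4}
$$

**Step 2: progress in one round.** Let $e_t=(t,S_t)$ be the entries of the path. Let $\tau$ be the first time with $e_\tau\notin F$, or $T-1$ if there is none. The cell determines $\tau$ and $S_\tau$.

Suppose that $\tau\le T-2$ at the start of a round, and let $j$ own $e_\tau$. Call the round *bad* if the first later path entry not owned by $j$ exists and is fixed at the end of the round.

Condition on the old cell and on the tables of all nodes other than $j$. This determines the set $G$ consisting of $F$ and the entries newly fixed by those nodes. The table of node $j$ is still uniform on $Y_j$.

In a bad round there is a first time $t>\tau$ with $e_t\in G$. The entries $e_\tau,\dots,e_{t-1}$ then belong to node $j$ and lie outside $F$. By density, each string $(\sigma_{\tau+1},\dots,\sigma_t)$ with these properties occurs with probability at most $(\theta/N)^{t-\tau}$.

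Let $G_t$ be the set of entries of $G$ at time $t$. The entry $e_t$ determines $\sigma_t$, so there are at most $N^{t-\tau-1}|G_t|$ such strings. Summing over $t$, the round is bad with conditional probability at most $\theta^T|G|/N$. Since $G\subseteq F^*$, its unconditional probability is at most $\theta^TE|F^*|/N$.

**Step 3: the final guess.** Consider a final cell with $\tau\le T-2$. The output is constant on this cell. A product of dense sets is dense, so the counting of Step 2 shows that the path meets $F^*$ after time $\tau$ with probability at most $\theta^T|F^*|/N$.

Each continuation that avoids $F^*$ has probability at most $(\theta/N)^{T-1-\tau}$. Exactly half of all continuations have a given answer. The output is thus correct with conditional probability at most

$$
\theta^T\big(1/2+|F^*|/N\big).
$$

**Step 4: changes of owner.** Call $t\in\{1,\dots,T-2\}$ a *switch* if $e_t$ and $e_{t-1}$ have different owners. Suppose that there are at least $R$ switches and no bad round. By induction, after round $r$ the time $\tau$ is at most the $r$th switch. Hence $\tau\le T-2$ at the end.

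Now let the owners be random again. Given $\pi$, the owners of the path entries are independent. Each time is a switch with conditional probability at least $\alpha$, so the number of switches dominates a binomial variable with mean $\mu=\alpha(T-2)\ge32R$. If $R\ge1$, the Chernoff bound shows that there are fewer than $R$ switches with probability at most $e^{-\mu/8}\le e^{-4}<0.02$. If $R=0$, this event is empty.

Combining the steps with (4), the probability of a correct output is at most

$$
0.02+\theta^T\Big(\frac12+\frac{(R+1)E|F^*|}{N}\Big)\le0.02+1.052\cdot0.52<0.6 .
$$

∎

### Proof of Lemma 3

Let $S_t$ be the states of the path of $\pi$. Define $w^\pi$ by

$$
w[I,A_I(S_s)]=1,\qquad w[t,A_t(S_t),\xi,P_{S_t}(\xi)]=\frac1q,\qquad z=\chi_\pi,
$$

for every interval $I$ with start $s$, every time $t$ and every $\xi\in\mathbb F_{q^2}$. All other coordinates are zero. Each block has norm $1$, so $\|w^\pi\|^2\le3T+T+1\le5T$. Also $g_0=1$, and every $g(t,S)$ is nonnegative.

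Fix an interval $I$ with start $s$ and a state $S\in\mathcal S_s$. There are three cases.

- **(a)** $S=S_s$. Then $g(s,S)=1$ and $u(I,S)=0$.
- **(b)** $A_I(S)\ne A_I(S_s)$. The two addresses of the leaf $s$ also differ, so $g(s,S)=u(I,S)=0$.
- **(c)** $S\ne S_s$ and $A_I(S)=A_I(S_s)$. The two polynomials agree at fewer than $\Lambda$ points. Hence $0\le g(s,S)\le\Lambda/q^2=\eta/2$, and $u(I,S)\ge1/2$.

These cases give (C1) and (C2).

For (C3), consider the coordinates $w[I_i,(A_I(S),P_S(i))]$. In case (a) they all equal $1$, and in case (b) they all equal $0$. In both cases the form is zero. In case (c), such a coordinate equals $1$ only when $P_S(i)=P_{S_s}(i)$. The sum in (C3) is then at most $\Lambda\le2\Lambda u(I,S)$.

For (C4), take $I$ to be the leaf $t$. In case (a) the form is $1-1+0=0$. In case (b) only its nonnegative first term remains. In case (c) we have $\eta u(t,S)\ge\eta/2\ge g(t,S)$.

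The form (C5) equals $1-3+2=0$ when $S=S_{T-1}$. Otherwise it is at least $-1-3\eta/2+2\ge0$. ∎

### Proof of Lemma 4

Evaluate all forms at $w$, using the states of the path. Write $g_t=g(t,S_t)$, and write $u_I=u(I,S_{s(I)})$, where $s(I)$ is the start of $I$. Put

$$
Z=\sum_{t=0}^{T-2}(g_t-g_{t+1})_+,\qquad U_j=\sum_{I\text{ of level }j}u_I .
$$

We bound each of $Z$ and $U_h$ in terms of the other.

Let $V_1$ and $V_4$ be the contributions of (C1) and (C4) to $V$. Then $\sum_t(u_t)_+=U_h+V_1$. By (C4) and $\eta\le1$,

$$
Z\le\eta(U_h+V_1)+V_4\le\eta U_h+V. \tag{5}
$$

Now let $I$ be a non-leaf, and let $v_I\ge0$ be the violation of its path form (C3). The coordinate of the child $I_i$ that appears in this form is the one at the true address of $I_i$. It therefore equals $u_{I_i}+g_{s(I_i)}$. Hence

$$
\sum_iu_{I_i}\le2\Lambda u_I+4q\Lambda v_I+\sum_i\big(g_{s(I)}-g_{s(I_i)}\big).
$$

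Each of the at most $q$ differences on the right is at most the part of $Z$ contributed by the times in $I$. Intervals of one level are disjoint, so summing over level $j$ gives

$$
U_{j+1}\le2\Lambda U_j+4q\Lambda V+qZ .
$$

By (C2), $U_0\le V$. Iterating and using $\sum_{j<h}(2\Lambda)^j\le(2\Lambda)^h$, we obtain

$$
U_h\le q(2\Lambda)^h(Z+5\Lambda V).
$$

Condition (3) and the definition of $\eta$ now yield

$$
\eta U_h\le\frac{(2\Lambda)^{h+1}}{q}(Z+5\Lambda V)\le\frac{Z+5\Lambda V}{10\Lambda}\le\frac{Z+V}{2}.
$$

Together with (5), this gives $Z\le3V$, and so $g_{T-1}\ge g_0-3V$. Finally, (C5) gives

$$
\chi_\pi z\ge3g_{T-1}-2g_0-V\ge g_0-10V .
$$

∎

### Proof of Lemma 5

The forms $g$ and $u$ have norms $1$ and $\sqrt2$. So the forms (C1), (C2) and (C4) have norm at most $4$. The three terms of (C5) lie in different blocks, and its norm is $\sqrt{14}$. By (3), a form (C3) has norm at most

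$$
\frac{2\sqrt2\Lambda+\sqrt q+q}{4q\Lambda}\le\frac1\Lambda\le\frac1h .
$$

Each block is used by at most $h$ path forms of type (C3) and at most five other path forms. The squared norms of the path forms using a given block therefore sum to at most $1+5\cdot16=81$.

Apply the Cauchy–Schwarz inequality to each form on the blocks it uses. Summing gives $\sum_\ell\ell(v)^2\le81\|v\|^2$. There are at most $5T$ path forms, so a second application proves the claim. ∎

### Proof of Lemma 6

Let $q$ be the power of two in $[d^{\gamma/8},2d^{\gamma/8})$, and let $a=\lceil16(C+1)/\gamma\rceil$. Admissibility makes $d^\gamma$ larger than any fixed constant, so $q\le d^{\gamma/4}$. We also have

$$
h+2\le\frac4\gamma+3\le\frac5\gamma,\qquad a\le\frac{33C}\gamma,\qquad 2\Lambda\le\frac{330C}{\gamma^2}\le(\ln d)^2 .
$$

It follows that

$$
\ln\big(5(2\Lambda)^{h+2}\big)\le\frac{11\ln\ln d}{\gamma}\le\frac{\gamma\ln d}{8}\le\ln q,
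$$

which is (3). Next, $N\ge d^{2C+2}\ge1050\,T^3k(B+1)$.

Since $q^h<qT$, the dimension is at most

$$
2q^6T^2\le2d^{3\gamma/2}d^{1-2\gamma}\le d.
$$

The number of forms is at most $5Tq^\Lambda\le5\sqrt d\cdot d^{42C/\gamma}<d^{43C/\gamma}-1$. ∎

### Proof of Theorem 2

Take $T=\lfloor d^{1/2-\gamma}\rfloor$ and the parameters of Lemma 6. Both inequalities of (2) hold. Put $\delta=1/(60T)$.

Given a table $\pi$, create the example $x=(\ell+\delta g_0)/5$ for each form $\ell$, and one more example $x=g_0$. Give all of them the label $+1$. (Changing the sign of an example together with its label has no effect, so the labels can also be balanced.) By Lemma 5, the examples lie in the unit ball.

By Lemma 3, the unit vector $w^\pi/\|w^\pi\|$ has margin at least

$$
\frac{\delta}{5\sqrt{5T}}\ge\frac{T^{-3/2}}{700}\ge\frac1d .
$$

This proves property 1 for every table.

Suppose that $w\cdot x>0$ for all examples. Then $g_0>0$, and every form is greater than $-\delta g_0$. Thus $V\le5T\delta g_0=g_0/12$, and Lemma 4 gives $\chi_\pi z\ge g_0/6>0$. So the sign of $z$ is the answer of $\pi$.

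The examples have a fixed index set. Each example of type (C4) is determined by its own entry, and all other examples are independent of $\pi$. Nodes holding a random partition of the entries can therefore simulate the protocol on a random partition of the dataset, using shared randomness to assign the remaining examples.

By Lemma 2, for uniform $\pi$ the output classifies every example correctly with probability less than $0.6$. Some fixed $\pi$ has the same property. This proves property 2.

Finally, $d$ times the unit vector in property 1 has zero hinge loss, so $\min c\le\lambda d^2/2=1/(4m)$. A vector with $y^iw\cdot x^i\le0$ for some $i$ has $c(w)\ge1/m$. This proves property 3. ∎

### Proof of Theorem 3

Let $T=\lfloor\min\{K/1500,\ d^{1/2-\gamma}\}\rfloor$. If $T<3$, the claimed bound is negative. Otherwise take the parameters of Lemma 6, choose $\pi$ uniformly, and give each form to one of the two nodes by a fair coin.

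Let $Q_j$ be the polyhedron on which the forms of node $j$ are nonnegative and $g_0\ge1/\sqrt{5T}$. By Lemma 3, the point $w^*=w^\pi/\sqrt{5T}$ lies in $Q_1\cap Q_2$ and in the unit ball. Write $D_j(w)=\mathrm{dist}(w,Q_j)$ and $D=D_1+D_2$.

Apply Lemma 5 to the difference between $w$ and its projection onto each $Q_j$. This gives $V\le9\sqrt{5T}\,D$. Also $g_0\ge1/\sqrt{5T}-D$. By Lemma 4,

$$
\chi_\pi z\ge\frac1{\sqrt{5T}}-91\sqrt{5T}\,D>0\qquad\text{whenever }D\le\frac1{500T}. \tag{6}
$$

We choose the functions as follows.

- **Lipschitz class.** Take $f_j=D_j$. Then $\min c=0$, and error at most $\varepsilon$ gives $D\le2\varepsilon$.
- **Smooth class.** Take $f_j=D_j^2/2$, which is convex and $1$-smooth. Then $\min c=0$ and $c\ge D^2/8$. Error at most $\varepsilon$ gives $D\le\sqrt{8\varepsilon}$.
- **Strongly convex class.** Take $f_j=D_j^2/2+\lambda\|w\|^2/2$. Then $\min c\le c(w^*)\le\lambda/2$, which also places the minimizer in the unit ball. Error at most $\lambda/2$ gives $D\le\sqrt{8\lambda}$.

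In each case $D\le3/K\le1/(500T)$. By (6), the protocol finds $\chi_\pi$ with probability at least $2/3$. Lemma 2 with $\alpha=1/2$ gives $R>(T-2)/64$, which implies the stated bound. ∎

### Proof of Corollary 1

For the lower bound, use Theorem 3 with $C=3$ and the smallest admissible $\gamma$. The upper bound is the better of Theorem 1 and the accelerated method cited after Theorem 3. Both need only $O(\log(d/\varepsilon))$ bits per number, so their messages fit in $d^3$ bits in the stated range. ∎

### Proof of Corollary 2

Partition the dataset of Theorem 2 between two nodes with equal workloads. Each node shuffles its examples. The first list followed by the second is a uniformly random ordering of the dataset.

The nodes simulate one pass in two rounds by sending the memory and the position in the stream. This takes at most $d^{C+1}$ bits per message. Theorem 2, with $C+1$ in place of $C$ and with $\alpha=1/2$, shows that twice the number of passes exceeds $d^{1/2-\gamma}/80$. ∎
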